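# Adversarial AUC Optimization Below the Error Floor: A Multilevel Method with Near-Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

AdAUC (Hou et al., 2022) trains a robust scorer by minimizing, over the model, a maximum over one shared scalar and one perturbation per example. Its convergence theorem requires a condition number $\kappa\le 7/6$, and leaves an error floor that no choice of iteration count, batch size or attack accuracy removes. We remove both limitations. The obstacle is that attacking the examples can destroy concavity in the shared scalar, so results for nonconvex–concave problems do not apply. We give a multilevel method that tracks the global maximum over this scalar. For $n$ examples and any $\kappa$, it finds an $\varepsilon$-stationary point, in the usual sense for weakly convex functions, with $\tilde O(\min\{\sqrt n\,\varepsilon^{-3},\varepsilon^{-5})\}$ attacks. The best bounds we can obtain from existing methods under the same assumptions are $n^{4/5}\varepsilon^{-3}$ and $\varepsilon^{-6}$. We also prove that our rate is optimal up to logarithms among all randomized algorithms, already at $\kappa=7/6$.

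## 1. Introduction

AUC is a standard measure of performance on long-tail data, and adversarial training is a standard defense against small input perturbations. Hou et al. (2022) combined the two in a problem of the form

$$\min_w\Phi(w),\qquad \Phi(w)=\max_{|\alpha|\le1}\frac1n\sum_{i=1}^n\max_{x\in\mathcal X_i}f_i(w,\alpha,x).$$

Each $f_i$ has smoothness constant $L$ and is $\mu$-strongly concave in $\alpha$ and in $x$ separately. For $\kappa=L/\mu\le7/6$, their main theorem bounds the average of $\mathbb E\|\nabla\Phi(w_t)\|^2$ over $T$ iterations by a constant times

$$\frac{\kappa^2L\Delta+\kappa L^2}{T}+\frac{\kappa\sigma^2}{M}+\kappa^4L\delta+L^2\sqrt{\delta/\mu}+\kappa^4L^2R^2. \tag{1}$$

Here $\Delta$ is the initial gap, $\sigma^2$ the gradient variance, $M$ the batch size, $\delta$ the attack error, and $R$ the Euclidean radius of the perturbations. The last term is fixed by the threat model, so (1) gives no guarantee for accuracies $\varepsilon\ll LR$. This raises a question:

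*Can every accuracy be reached under these assumptions, and how many attacks does it take?*

A sharper analysis of descent-ascent for strongly concave problems would not answer it. Separate concavity in $\alpha$ and $x$ does not give concavity in $\alpha$ once $x$ has been maximized out. Our contributions are as follows.

First, we show that this failure occurs for the AUC objective itself, and that $\Phi$ can be nondifferentiable. We also show that all maximizers in $\alpha$ lie in a moving interval of width $O(\kappa R)$.

Second, we give an algorithm that reaches every accuracy for every $\kappa$ (Theorem 1). It has no floor in $R$. Its only residual in the squared accuracy is $O(\kappa L\delta)$, which replaces both $\delta$-terms in (1).

Finally, we prove a matching lower bound (Theorem 2). It shows that an extra factor $LR/\varepsilon$ in the cost is unavoidable below the floor in (1).

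**Table 1.** Leading number of attacks for small $\varepsilon$, with $L,\kappa,R,\Delta,\sigma$ fixed and logarithms omitted. Section 2.3 explains the three middle rows.

| Method | Bound using $n$ | Bound free of $n$ |
|---|---|---|
| Hou et al. (2022) | none below the floor | none below the floor |
| Max-oracle descent on a grid | $n\varepsilon^{-5}$ | – |
| Prox-linear method on a grid | $n\varepsilon^{-3}$ | – |
| Variance-reduced prox-linear method on a grid | $n^{4/5}\varepsilon^{-3}$ | $\varepsilon^{-6}$ |
| **Theorem 1** | $\sqrt n\,\varepsilon^{-3}$ | $\varepsilon^{-5}$ |

By Theorem 2, the smaller of the two entries in the last row is optimal.

## 2. Related Work

### 2.1 AUC Optimization

Ying et al. (2016) wrote the pairwise square loss as an instance-wise saddle point problem with a scalar dual variable. Liu et al. (2020) used this form for deep networks. Hou et al. (2022) added perturbations and a concavity regularizer, which gives the problem studied here. Yang et al. (2023) later gave conditions under which adversarial AUC training can use score-based perturbations, together with an SVRG-type method. We keep the original problem, in which the attack depends on the dual variable.

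### 2.2 Adversarial Training

We use the min-max formulation of Madry et al. (2018). Sinha et al. (2018) and Wang et al. (2019) proved convergence when the attack problem is strongly concave. The latter paper introduced the attack criterion used below. Their objectives have no maximization variable shared between examples.

### 2.3 Min-max Optimization

Nonconvex–strongly-concave problems are now well understood. Lin et al. (2020) analyzed descent-ascent. Zhang et al. (2022) and Zhang et al. (2026) give stochastic upper and lower bounds, and Zhou (2026) treats finite sums. These rates are faster than ours, but they need a concavity property that fails here (Proposition 1).

Without that property, one can discretize $\alpha$ with $\Theta(1/\varepsilon)$ points. Evaluating one example on the whole grid then costs $\Theta(1/\varepsilon)$ attacks. Three methods apply:

- Descent with a max-oracle needs $O(\varepsilon^{-4})$ full passes (Jin et al., 2020).
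- The prox-linear method needs $O(\varepsilon^{-2})$ full passes (Drusvyatskiy and Paquette, 2019).
- Its variance-reduced version needs $O(n+n^{4/5}\varepsilon^{-2})$ or $O(\varepsilon^{-5})$ component evaluations (Zhang and Xiao, 2022).

These counts give Table 1, where we ignore any growth of the constants with the grid size. Ostrovskii et al. (2021) treat nonconcave maximization over domains that are small relative to the accuracy.

Our estimator combines multilevel Monte Carlo for parameter-dependent means (Heinrich, 2001), nested reference points (Zhou et al., 2018), and the first-order correction of function values used by Zhang and Xiao (2022). The gain comes from coarsening the training path and the grid together.

Our lower bound follows the chain approach of Carmon et al. (2020). It borrows the ideas of hiding progress inside a maximum (Carmon et al., 2021), of confining noise to the current stage (Arjevani et al., 2023), and of encoding each stage in weakly biased signs (Peng et al., 2026).

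## 3. Preliminaries

### 3.1 AUC Optimization Problem

Let $(x_i^0,y_i)_{i\le n}$ be the data, $p$ the fraction of positive labels, and $h_\theta$ a scorer with values in $[0,1]$. With $w=(\theta,a,b)$, the AdAUC loss is

$$f_i(w,\alpha,x)=-p(1-p)\alpha^2-\gamma\|x\|^2+\begin{cases}(1-p)\big[(h_\theta(x)-a)^2-2(1+\alpha)h_\theta(x)\big],&y_i=1,\\ p\big[(h_\theta(x)-b)^2+2(1+\alpha)h_\theta(x)\big],&y_i=0.\end{cases} \tag{2}$$

The variable $w$ ranges over a closed convex set $W$, which may be the whole space, and $\alpha$ ranges over $\Omega=[-1,1]$. Each $\mathcal X_i$ is compact and convex, contains $x_i^0$, and lies within Euclidean distance $R$ of $x_i^0$. Write $z=(w,\alpha)$ and

$$\varphi_i(z)=\max_{x\in\mathcal X_i}f_i(z,x),\qquad \mathcal L=\frac1n\sum_i\varphi_i,\qquad \Phi(w)=\max_{\alpha\in\Omega}\mathcal L(w,\alpha).$$

We set $\Phi=+\infty$ outside $W$. As in Hou et al., the convergence analysis uses only the assumptions of Section 4.3, and not the special form (2).

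### 3.2 Adversarial Training Framework

An *attack* is a fixed map that sends $(i,z)$ to a point $\hat x\in\mathcal X_i$ satisfying the first-order stationary condition

$$\max_{x\in\mathcal X_i}\langle x-\hat x,\nabla_xf_i(z,\hat x)\rangle\le\delta. \tag{3}$$

An example is projected gradient ascent from $x_i^0$, run until (3) holds. The loss and its gradient at $\hat x$ define the affine function

$$\ell_i^z(z')=f_i(z,\hat x)+\langle\nabla_zf_i(z,\hat x),z'-z\rangle .$$

We measure cost by the number of attacks, each of which supplies one such function.

## 4. Methodology

### 4.1 Reformulation of the Optimization Problem

Lemma 3 of Hou et al. treats $\mathcal L(w,\cdot)$ as strongly concave and concludes that $\Phi$ is smooth. This does not follow from their assumptions.

**Proposition 1.** *For every $R\in(0,1/4]$, there is an instance of (2) whose losses are quadratic, strongly concave in $\alpha$, and strongly concave in $x$, with the following property. At some $w$, the function $\mathcal L(w,\cdot)$ has exactly two maximizers and $\Phi$ is not differentiable.*

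The function $\Phi$ is still weakly convex, so it has a subdifferential $\partial\Phi$. We use the standard notion of stationarity for this class (Davis and Drusvyatskiy, 2019). Put

$$\Lambda=2L(1+\kappa).$$

**Definition 1.** A point $w$ is *$\varepsilon$-stationary* if some $w'$ satisfies $\|w-w'\|\le\varepsilon/\Lambda$ and $\operatorname{dist}(0,\partial\Phi(w'))\le\varepsilon$.

**Remark 1.** Suppose $W$ is the whole space and $\nabla\Phi$ is $L(1+\kappa)$-Lipschitz, as in the analysis of Hou et al. Then Definition 1 gives $\|\nabla\Phi(w)\|\le3\varepsilon/2$.

The search over $\alpha$ can be localized. Let $\alpha^\circ(w)$ maximize the clean objective $\frac1n\sum_if_i(w,\cdot,x_i^0)$ over $\Omega$, and let $\Pi$ denote projection.

**Proposition 2.** *Under Assumptions 1 and 2 below, $\alpha^\circ$ is $\kappa$-Lipschitz. Let $I\subseteq\Omega$ be a closed interval, and suppose $\alpha\in I$ satisfies $\mathcal L(w,\alpha)\ge\max_I\mathcal L(w,\cdot)-v$. Then*

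$$|\alpha-\Pi_I\alpha^\circ(w)|\le2\kappa R+\sqrt{2v/\mu}.$$

### 4.2 Training Strategy

The algorithm maintains a model $w_t$ and the center $\bar\alpha_t$ of a search window. Each iteration moves one of them by at most $\eta$. For integers $|k|\le K$, put

$$\alpha_{t,k}=\Pi_\Omega(\bar\alpha_t+k\eta),\qquad z_{t,k}=(w_t,\alpha_{t,k}).$$

Then

$$\|z_{t,k}-z_{t',k'}\|\le(|t-t'|+|k-k'|)\eta. \tag{4}$$

All parameters are set in Section 4.3.

**Inner maximization: a multilevel estimate.** Let $[k]_j$ be the integer $k$ rounded toward zero to a multiple of $2^j$. A *node* is a triple $(j,t,k)$ with $0\le j\le J$ and $|k|\le K$, where $t$ and $k$ are multiples of $2^j$. Its increment for example $i$ is the affine function

$$E_i=\begin{cases}\ell_i^{z}-\ell_i^{z'},&j<J,\\ \ell_i^{z},&j=J,\end{cases}\qquad z=z_{t,k},\quad z'=z_{[t]_{j+1},[k]_{j+1}}.$$

Set $K_j=\min\{2^j,K\}$. At this node we measure affine functions by the Euclidean seminorm

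$$\|E\|_*^2=\mathbf 1\{2^j\le K\}\,E(z)^2+4K_j^2\eta^2\|\nabla E\|^2 .$$

The node stores an estimate $\hat E_{j,t,k}$ of $\frac1n\sum_iE_i$, computed by median-of-means (see Hsu and Sabato, 2016). Draw $G$ groups of $N_j$ independent uniform indices and average $E_i$ within each group. Keep the group average that needs the smallest $\|\cdot\|_*$-ball around it to cover more than half of the averages. In one case, specified below, level $J$ uses the exact mean instead.

The increments telescope over the levels, so we define

$$\hat\ell_{t,k}(w)=\sum_{j=0}^J\hat E_{j,[t]_j,[k]_j}(w,\alpha_{t,k}),\qquad m_t(w)=\max_{|k|\le K}\hat\ell_{t,k}(w). \tag{5}$$

Coarse nodes use many examples, but each is shared by many iterations and many grid points.

**Outer minimization.** If the estimated maximizer is far from the center, the window moves. Otherwise the algorithm minimizes $m_t$ over a small ball. This is a convex problem and requires no attacks.

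> **Algorithm 1: Multilevel Adversarial AUC Training**
>
> Start from $w_0\in W$ and $\bar\alpha_0=0$. For $t=0,\dots,T$:
>
> 1. Compute all nodes with time index $t$, using fresh samples, and form (5).
> 2. Let $\hat\alpha=\alpha_{t,k}$ for a $k$ attaining $m_t(w_t)$.
> 3. If $|\hat\alpha-\bar\alpha_t|>\rho+\eta$, move the center by $\eta$ toward $\hat\alpha$, keep the model, and go to the next iteration.
> 4. Otherwise, let $w^+$ minimize $m_t$ over $B_t=\{w\in W:\|w-w_t\|\le\eta\}$.
> 5. If $m_t(w_t)-m_t(w^+)<9\Lambda\eta^2$, return $w_t$. Otherwise set $w_{t+1}=w^+$ and keep the center.

### 4.3 Convergence Analysis

**Assumption 1.** Each $f_i$ is continuously differentiable. The maps $\nabla_wf_i$ and $\partial_\alpha f_i$ are $L$-Lipschitz in each of $w,\alpha,x$. The map $\nabla_xf_i$ is $L$-Lipschitz in each of $w,\alpha$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly concave in $x$ for fixed $(w,\alpha)$, and in $\alpha$ for fixed $(w,x)$.

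**Assumption 3.** We have $\Phi(w_0)-\inf\Phi\le\Delta$, and $\frac1n\sum_i\|\nabla\varphi_i(z)-\nabla\mathcal L(z)\|^2\le\sigma^2$ for all $z$. The value $\sigma=\infty$ is allowed.

**Remark 2.** These are the conditions used by Hou et al., including the two mixed $(w,\alpha)$ constants that appear in their proofs. We drop their bound on $\|\nabla_wf_i\|$ and their restriction on $\kappa$. The assumptions imply $\kappa\ge1$.

Given an accuracy $\varepsilon>0$ and a failure probability $\zeta\in(0,1)$, set

$$\eta=\frac{\varepsilon}{70\Lambda},\quad \rho=2\kappa R+8\kappa\eta,\quad K=\Big\lceil\frac{3\rho}\eta\Big\rceil,\quad T=\Big\lceil\frac{(1+\kappa)\Delta}{\Lambda\eta^2}+\frac1\eta\Big\rceil,\quad s=\max\Big\{1,\frac\sigma{\Lambda\eta}\Big\}.$$

Let $s_j=\min\{2^j,s\}$. Let $J$ be the least $j\ge0$ such that $s_jK_j\ge\sqrt n$ or $2^j>\max\{K,s\}$. If $s_JK_J\ge\sqrt n$, level $J$ uses exact means. Finally, set

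$$N_j=\big\lceil(132(J+1)s_jK_j)^2\big\rceil,\qquad G=\big\lceil8\log\big((J+1)(T+1)(2K+1)/\zeta\big)\big\rceil .$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\delta\le\varepsilon^2/(4900\Lambda)$. With probability at least $1-\zeta$, Algorithm 1 returns an $\varepsilon$-stationary point. It uses at most*

$$O\big(G(J+1)^3\big)\cdot\Big(TK\min\{\sqrt n,\ sK,\ s^2\}+\min\{n+n^{3/4}K,\ s^2K^2\}\Big)$$

*attacks. Here $J=O(\log(K+\min\{s,n\}))$ and*

$$T=O\Big(1+\frac{\kappa^2L\Delta}{\varepsilon^2}+\frac{\kappa L}\varepsilon\Big),\qquad K=O\Big(\kappa+\frac{\kappa^2LR}\varepsilon\Big),\qquad s=O\Big(1+\frac\sigma\varepsilon\Big).$$

**Remark 3.** In the range covered by (1), namely $\kappa\le7/6$ and $\varepsilon\gtrsim LR$, we have $K=O(1)$. After initialization, the average cost per iteration is then $\tilde O(\min\{\sqrt n,1+\sigma/\varepsilon\})$, while (1) requires a batch of order $\sigma^2/\varepsilon^2$. This is the usual gain from variance reduction. The main content of Theorem 1 is the range $\varepsilon\ll LR$.

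For the lower bound, a *query* returns $f_i$ and $\nabla f_i$ at a chosen index and feasible point. Exact attack points are supplied free of charge.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $n\ge1$, $\sigma\in[0,\infty]$ and $0<R\le1$. Put $T_0=L\Delta/\varepsilon^2$ and $K_0=LR/\varepsilon$, and suppose that $T_0\ge3$ and $C\log^2T_0\le K_0\le T_0$.*

*Consider a randomized algorithm that, with probability at least $1/2$, finds an $\varepsilon$-stationary point within $N$ queries on every instance, of any dimension, satisfying Assumptions 1–3 with $\kappa=7/6$. Then*

$$N\ge\frac{c\,T_0K_0}{\log^7T_0}\,\min\Big\{\sqrt n,\ 1+\frac{\sigma^2}{\varepsilon^2},\ K_0^2\Big\}.$$

**Remark 4.** Fix $\kappa\ge7/6$. Assume the conditions of Theorem 2, together with $\varepsilon\le\Delta$ and $K_0\ge\min\{n^{1/4},\sigma/\varepsilon\}$. The second term in Theorem 1 is then dominated by the first, and the two theorems give the complexity

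$$\tilde\Theta\Big(\frac{L^2R\Delta}{\varepsilon^3}\min\Big\{\sqrt n,\ 1+\frac{\sigma^2}{\varepsilon^2}\Big\}\Big).$$

For any fixed positive and finite $L,\Delta,\sigma$ and $R\le1$, the theorems give $\tilde\Theta(\min\{\sqrt n\,\varepsilon^{-3},\varepsilon^{-5}\})$ as $\varepsilon\to0$, uniformly in $n$.

## 5. Conclusion

Under the assumptions of the AdAUC convergence theorem, every accuracy can be reached for every condition number. We have determined the dependence of the cost on $n$ and $\varepsilon$ up to logarithms. The lower bound concerns the class defined by those assumptions, and its instances are not of the special form (2). We do not claim that the dependence on $\kappa$ is optimal. A gap between the two bounds also remains when $LR/\varepsilon\ll\min\{n^{1/4},\sigma/\varepsilon\}$.

## A. Proofs of Main Results

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take a positive example at $-1/2$ and a negative example at $1/2$, so that $p=1/2$, and let $\gamma=1$. Write $x=x_i^0+\xi$ with $|\xi|\le R$. Let the score be $1/2+\xi$ on both intervals. The losses are quadratic, with $\partial_x^2f_i=-1$ and $\partial_\alpha^2f_i=-1/2$.

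At $a=b=1/2$, the positive and negative losses are

$$-\frac{\xi^2}2-\alpha\xi-\frac\alpha2-\frac{\alpha^2}4-\frac34\qquad\text{and}\qquad-\frac{\xi^2}2+\alpha\xi+\frac\alpha2-\frac{\alpha^2}4+\frac14 .$$

Hence $\mathcal L+1/4$ equals $\alpha^2/4$ for $|\alpha|\le R$, and $R|\alpha|-R^2/2-\alpha^2/4$ otherwise. Its maximizers are $\alpha=\pm2R$.

At these points the positive example is attacked with $\xi=\mp R$, so $\partial_a\mathcal L=\pm R/2$. Two smooth functions with different gradients therefore touch $\Phi$ from below at this $w$, and $\Phi$ is not differentiable there. ∎

*Proof of Proposition 2.* Let $\mathcal L^\circ$ be the clean objective. Adding its optimality conditions at $w$ and $w'$, and using strong concavity, gives

$$\mu|\alpha^\circ(w)-\alpha^\circ(w')|\le L\|w-w'\|.$$

By Danskin's theorem and Assumption 1, $|\partial_\alpha(\mathcal L-\mathcal L^\circ)|\le LR$. The point $\beta=\Pi_I\alpha^\circ(w)$ maximizes $\mathcal L^\circ(w,\cdot)$ on $I$. With $d=|\alpha-\beta|$, we obtain

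$$-v\le\mathcal L(w,\alpha)-\mathcal L(w,\beta)\le LRd-\mu d^2/2 .$$

Solving for $d$ proves the claim. ∎

### A.2 Proofs of Technical Lemmas

This subsection and the next assume the hypotheses of Theorem 1. In particular, $\delta\le\Lambda\eta^2$.

**Lemma 1.** *Each $\nabla\varphi_i$ is $\Lambda$-Lipschitz, and*

$$0\le\varphi_i(z)-\ell_i^z(z)\le\Lambda\eta^2,\qquad\|\nabla\ell_i^z-\nabla\varphi_i(z)\|\le\Lambda\eta .$$

*Proof.* The map $\nabla_zf_i$ is $2L$-Lipschitz in $z$ and $\sqrt2L$-Lipschitz in $x$. The map $\nabla_xf_i$ is $\sqrt2L$-Lipschitz in $z$. As in the preceding proof, the exact maximizer $x^*(z)$ is $\sqrt2\kappa$-Lipschitz. Danskin's theorem gives $\nabla\varphi_i(z)=\nabla_zf_i(z,x^*(z))$, which has Lipschitz constant $2L+2\kappa L=\Lambda$.

Concavity and (3) give $f_i(z,x^*)-f_i(z,\hat x)\le\delta$. Strong concavity, (3) and the optimality of $x^*$ give

$$\mu\|\hat x-x^*\|^2\le\langle\nabla_xf_i(z,\hat x)-\nabla_xf_i(z,x^*),x^*-\hat x\rangle\le\delta .$$

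The gradient error is therefore at most $\sqrt{2\kappa L\delta}\le\Lambda\eta$. ∎

**Lemma 2.** *With probability at least $1-\zeta$, every computed node satisfies*

$$\Big\|\hat E_{j,t,k}-\frac1n\sum_iE_i\Big\|_*\le\frac{\Lambda\eta^2}{2(J+1)} .$$

*Proof.* Condition on the history before the node is computed, which fixes $z$ and $z'$. Write $\operatorname{sd}$ for the root mean square deviation from the mean over a uniform index $i$. It satisfies the triangle inequality and is bounded by the maximum norm.

Suppose $j<J$. By (4), $\|z-z'\|\le2^{j+1}\eta$. For any $y$ on the segment from $z'$ to $z$, Lemma 1 and Assumption 3 give

$$\operatorname{sd}\big(\nabla\varphi_i(y)-\nabla\varphi_i(z')\big)\le\min\{2^{j+1}\Lambda\eta,2\sigma\}\le2\Lambda\eta s_j. \tag{6}$$

Adding the two attack errors yields $\operatorname{sd}(\nabla E_i)\le4\Lambda\eta s_j$.

With exact attacks, $E_i(z)$ would equal

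$$\int_0^1\big\langle\nabla\varphi_i(z'+u(z-z'))-\nabla\varphi_i(z'),\,z-z'\big\rangle\,du .$$

By (6), this has standard deviation at most $4\cdot2^j\Lambda\eta^2s_j$. The attack errors change it by at most $\Lambda\eta^2+2^{j+1}\Lambda\eta^2$. Thus $\operatorname{sd}(E_i(z))\le7\cdot2^j\Lambda\eta^2s_j$. Since $7^2+8^2<11^2$, the standard deviation of $E_i$ in $\|\cdot\|_*$ is at most $11\Lambda\eta^2s_jK_j$.

If level $J$ is exact, there is nothing to prove for it. Otherwise $2^J>K$ and $s_J=s$, so only the slope enters the seminorm. In that case $\operatorname{sd}(\nabla E_i)\le\sigma+\Lambda\eta\le2\Lambda\eta s_J$, and the same bound holds.

By Chebyshev's inequality, each group average is within $d=22\Lambda\eta^2s_jK_j/\sqrt{N_j}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages are this close, except with probability $e^{-G/8}$. The selected ball then has radius at most $2d$ and contains one of these averages. Its center has error at most $3d\le\Lambda\eta^2/(2(J+1))$.

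There are at most $(J+1)(T+1)(2K+1)$ nodes, so a union bound completes the proof. ∎

Let $I_t=\Omega\cap[\bar\alpha_t-K\eta,\bar\alpha_t+K\eta]$.

**Lemma 3.** *On the event of Lemma 2, for each iteration $t$ there is a number $C_t$ such that*

$$\big|m_t(w)-C_t-\max_{I_t}\mathcal L(w,\cdot)\big|\le4\Lambda\eta^2\qquad\text{for all }w\in B_t .$$

*Moreover, $|\hat\alpha-\Pi_{I_t}\alpha^\circ(w_t)|\le\rho$.*

*Proof.* Fix $k$ and $w\in B_t$, and put $y=(w,\alpha_{t,k})$. Let $e_j$ be the affine estimation error at node $(j,[t]_j,[k]_j)$.

If $2^j\le K$, then (4) puts $y$ within $2K_j\eta$ of that node's point. Hence $|e_j(y)|\le\sqrt2\|e_j\|_*$.

If $2^j>K$, then $[k]_j=0$, so $e_j$ does not depend on $k$. Since $\|y-z_{t,0}\|\le2K\eta$, we have $|e_j(y)-e_j(z_{t,0})|\le\sqrt2\|e_j\|_*$.

Set $C_t=\sum_{j\le J:\,2^j>K}e_j(z_{t,0})$. The exact node means sum to $\frac1n\sum_i\ell_i^{z_{t,k}}$. By Lemma 1, this function is within $\frac52\Lambda\eta^2$ of $\mathcal L$ at $y$. Therefore

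$$|\hat\ell_{t,k}(w)-C_t-\mathcal L(w,\alpha_{t,k})|\le\tfrac72\Lambda\eta^2 .$$

The grid contains the endpoints of $I_t$ and has gaps at most $\eta$. At an interior maximizer, $\partial_\alpha\mathcal L$ vanishes. Restricting the maximum to the grid thus loses at most $\Lambda\eta^2/8$, which proves the first claim.

The same estimates show that $\hat\alpha$ maximizes $\mathcal L(w_t,\cdot)$ on $I_t$ up to an error $8\Lambda\eta^2$. Proposition 2 and $\Lambda/\mu\le4\kappa^2$ give the second claim. ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 2, and let $\beta_t=\Pi_{I_t}\alpha^\circ(w_t)$.

**Window moves.** Suppose $|\hat\alpha-\bar\alpha_t|>\rho+\eta$. By Lemma 3, $\beta_t$ lies on the same side of $\bar\alpha_t$ as $\hat\alpha$, at distance greater than $\eta$. The same then holds for $\alpha^\circ(w_t)$. The move decreases $|\bar\alpha_t-\alpha^\circ(w_t)|$ by $\eta$.

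**Model moves.** Otherwise $|\beta_t-\bar\alpha_t|\le2\rho+\eta<K\eta$, which forces $\beta_t=\alpha^\circ(w_t)$. For $w\in B_t$, Proposition 2 with $I=\Omega$ and $v=0$ puts every global maximizer of $\mathcal L(w,\cdot)$ within

$$2\rho+\eta+\kappa\eta+2\kappa R\le3\rho\le K\eta$$

of $\bar\alpha_t$. Lemma 3 now gives

$$|m_t-C_t-\Phi|\le4\Lambda\eta^2\quad\text{on }B_t. \tag{7}$$

Each accepted model move therefore decreases $\Phi$ by at least $\Lambda\eta^2$. There are at most $\Delta/(\Lambda\eta^2)$ such moves.

The distance $|\bar\alpha_t-\alpha^\circ(w_t)|$ starts at no more than $1$, and each model move increases it by at most $\kappa\eta$. There are thus at most $1/\eta+\kappa\Delta/(\Lambda\eta^2)$ window moves. Hence the algorithm returns by iteration $T$.

**Stationarity.** When the algorithm returns $w_t$, (7) gives $\Phi(w_t)-\min_{B_t}\Phi\le17\Lambda\eta^2$. Since $\Phi$ is $L$-weakly convex, the function $\Psi=\Phi+\Lambda\|\cdot-w_t\|^2$ is $\Lambda$-strongly convex. Let $w'$ minimize $\Psi$ and put $d=\|w'-w_t\|$. Then $\Psi(w')\le\Phi(w_t)-\Lambda d^2/2$.

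If $d>\eta$, take $y=w_t+(\eta/d)(w'-w_t)\in B_t$. Convexity gives

$$\Phi(y)\le\Psi(y)\le\Phi(w_t)-\Lambda\eta d/2 .$$

Hence $d\le34\eta$ in all cases. The vector $2\Lambda(w_t-w')$ belongs to $\partial\Phi(w')$ and has norm at most $68\Lambda\eta\le\varepsilon$. Also $d\le\varepsilon/\Lambda$, so $w_t$ is $\varepsilon$-stationary.

**Cost.** Level $j$ has at most $(T/2^j+1)\cdot3K/K_j$ nodes. Each costs $O(G(J+1)^2s_j^2K_j^2)$ attacks. This includes exact nodes, for which $n\le s_J^2K_J^2$. Apart from the factor $O(G(J+1)^2)$, level $j$ costs

$$TK\,\frac{s_j^2K_j}{2^j}+Ks_j^2K_j .$$

Minimality of $J$ gives $s_jK_j\le4\sqrt n$ for all $j\le J$. Since $s_j,K_j\le2^j$,

$$\frac{s_j^2K_j}{2^j}\le\min\{s_jK_j,s_j^2\}\le\min\{4\sqrt n,\ sK,\ s^2\}.$$

The second term is always at most $s^2K^2$. If $2^j\ge K$, it equals $(s_jK_j)^2\le16n$. If $2^j<K$, then $s_j\le K_j$, and it is at most $K(s_jK_j)^{3/2}\le8n^{3/4}K$. Summing over the $J+1$ levels completes the proof. ∎

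### A.4 Proof of Theorem 2

The notation here is independent of Section 4.2, and $C$ denotes universal constants. The instance has $H$ stages. Each stage hides a direction in the locations of a few high bumps along the $\alpha$-axis.

**Parameters.** For sufficiently large universal constants $C_0$ and $C_1$, set $Q=\lceil C_0\log T_0\rceil$ and

$$r=\max\Big\{1,\frac{\min\{n^{1/4},\sigma/\varepsilon,K_0\}}{128C_1Q^2}\Big\},\qquad H=\Big\lfloor\frac{T_0}{C_1Q^2r}\Big\rfloor,\qquad B=\Big\lfloor\frac{K_0}{C_1Q^2r}\Big\rfloor .$$

If the constant in the theorem is large enough, then $H\ge B\ge128$.

**Random data.** Take $QB$ adjacent intervals of length $r$ whose union is centered at zero. Call them *cells*, and divide them into $Q$ groups of $B$. Inside cell $j$, fix a smooth bump $\beta_j\ge0$ with maximum $1$, $|\beta_j'|\le C/r$ and $|\beta_j''|\le C/r^2$.

For each stage $t\le H$, mark one uniform cell in each group, independently. Let $\chi_t\in\{0,1\}^{QB}$ indicate the marks, and put $e_t=\chi_t/\sqrt Q$.

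If $r=1$, set $\xi_{i,t,j}=\chi_{t,j}$. Otherwise, given the marks, draw independent signs $\xi_{i,t,j}\in\{\pm r^2\}$ with mean $\chi_{t,j}$.

A bar will denote the average over $i$. Call the data *good* if

$$|\bar\xi_{t,j}-\chi_{t,j}|\le\frac1{2000Q}\qquad\text{for all }t,j .$$

If $r=1$, this always holds. If $r>1$, then $n\ge(128C_1Q^2r)^4$, and Hoeffding's inequality bounds the failure probability by $2HQBe^{-Q}\le1/10$.

**The functions.** Write $w=(u_1,\dots,u_H)$ with $u_t\in\mathbb R^{QB}$, and define

$$c_t(u)=\langle u,e_t\rangle-\tfrac12\sqrt{1+\|u\|^2}.$$

This function is concave and $3/2$-Lipschitz. It satisfies $\langle\nabla c_t,e_t\rangle\ge1/2$ and $c_t(10e_t)>4$. Fix four auxiliary functions:

- $\psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\rho$ vanishes on $(-\infty,0]$. Its derivative is $1$-Lipschitz, lies in $[0,1]$, equals $1$ on $[1,r+2]$, and vanishes beyond $r+3$.
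- $\nu(y)=y$ for $|y|\le40\sqrt Q$, and $|\nu|\le41\sqrt Q$. Both $\nu$ and $\nu'$ are $1$-Lipschitz.
- $V\ge0$ is the Huber function with $V(0)=0$ and $\nabla V(u)=u/\max\{10\sqrt Q,\|u\|/4\}$.

Set

$$q_t=\psi\Big(\frac{c_t(u_t)-2}r\Big),\qquad\pi_t=(1-q_t)\prod_{l<t}q_l,\qquad Y_{i,j}(w)=\sum_t\pi_t\big(100\sqrt Q\,\xi_{i,t,j}-\nu(u_{t,j})\big),$$

$$F_i(w,\alpha)=\sum_t\big[V(u_t)-M\rho(c_t(u_t))\big]+\sum_j\beta_j(\alpha)Y_{i,j}(w).$$

Here $M$ is a large universal multiple of $\sqrt Q$, fixed in Lemma 5. Then

$$\Phi^\circ(w):=\max_\alpha\bar F(w,\alpha)=\sum_t\big[V(u_t)-M\rho(c_t(u_t))\big]+\max\{0,\bar Y_1,\dots,\bar Y_{QB}\}. \tag{8}$$

**Lemma 4.** *Each $\nabla F_i$ is $L_0$-Lipschitz, where $L_0=C\sqrt Q\ge1$. Also $\operatorname{sd}(\nabla F_i)\le C\sqrt Q\,r$, and this deviation is zero if $r=1$. For good data, $\|\nabla\bar Y_j\|\le C\sqrt Q$ independently of $M$, and $\Phi^\circ(0)-\inf\Phi^\circ\le C\sqrt Q\,rH$.*

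*Proof.* Since $\psi''$ is bounded, we have $\psi'^2\le C(1-\psi)$ and $\psi'(y)\le C\max\{y,0\}$. Also $c_t(u)\le\|u\|$ and $\|\nabla^2c_t(u)\|\le(1+\|u\|^2)^{-1/2}$. Hence

$$\|\nabla q_t\|\le C\sqrt{1-q_t}/r,\qquad\|\nabla^2q_t\|\le C/r^2 .$$

Let $|y_t|\le1$ be constants and put $S=\sum_t\pi_ty_t$. This function is multilinear in the $q_t$, with $|S|\le1$ and

$$\Big|\frac{\partial S}{\partial q_t}\Big|\le2\prod_{l<t}q_l,\qquad\Big|\frac{\partial^2S}{\partial q_k\partial q_t}\Big|\le2\prod_{l<t,\,l\ne k}q_l\quad(k<t).$$

Consider independent trials with success probabilities $q_t$. Summing over the position of the first failure, and then over the positions of the first two failures, gives

$$\sum_t\pi_t\le1,\qquad\sum_{k<t}(1-q_k)(1-q_t)\prod_{l<t,\,l\ne k}q_l\le1 .$$

The first inequality bounds $\|\nabla S\|$ by $C/r$. The second bounds the Frobenius norm of the off-diagonal Hessian blocks by $C/r^2$. Each diagonal block also has norm at most $C/r^2$. Thus

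$$\|\nabla S\|\le C/r,\qquad\|\nabla^2S\|\le C/r^2. \tag{9}$$

Apply (9) to the coefficients of $Y_{i,j}$, which are at most $C\sqrt Q\,r^2$ in size. Differentiating $\nu$ adds terms of norm $O(1)$. For the cross term in the Hessian, this follows from the first bound in (9) with $y_t=\nu'(u_{t,j})v_{t,j}$, where $v$ is a unit vector. Therefore, almost everywhere,

$$|Y_{i,j}|\le C\sqrt Q\,r^2,\qquad\|\nabla Y_{i,j}\|\le C\sqrt Q\,r,\qquad\|\nabla^2Y_{i,j}\|\le C\sqrt Q .$$

The bumps have disjoint supports, and the first sum in $F_i$ is block separable and independent of $i$. The bounds on $\beta_j'$ and $\beta_j''$ now give the claims on smoothness and variance.

For good data, the coefficients of $\bar Y_j$ are $O(\sqrt Q)$, and the same argument bounds $\nabla\bar Y_j$. Finally, (8) gives $\Phi^\circ(0)\le200\sqrt Q$ and $\Phi^\circ\ge-4MrH$. ∎

**Lemma 5.** *For good data, if $c_H(u_H)\le1$, then every $v\in\partial\Phi^\circ(w)$ satisfies $\|v\|>1/(10\sqrt Q)$.*

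*Proof.* By (8), $v$ is the gradient of the first sum plus a convex combination of gradients of active terms in the maximum. Since $q_H=0$, there is a first $t$ with $q_t<1$. Write $u=u_t$ and $e=e_t$, and let $v_t$ be the corresponding block of $v$. We have $c_t(u)<r+2$.

Suppose first that $c_t(u)\ge1$. Then $\rho'(c_t(u))=1$, so

$$\langle v_t,e\rangle\le4-M/2+C\sqrt Q\le-1$$

by the choice of $M$.

Now suppose $c_t(u)<1$. As a function of block $t$ near $u$,

$$\bar Y_j=100\sqrt Q\,\bar\xi_{t,j}-\nu(u_j).$$

This is at least $58\sqrt Q$ for marked cells and at most $42\sqrt Q$ for the others. Hence

$$v_t=\nabla V(u)-M\rho'(c_t(u))\nabla c_t(u)-\big(\lambda_j\nu'(u_j)\big)_j ,$$

where $\lambda$ is a probability vector on active marked cells.

Put $d=u-10e$. Since $c_t(10e)-c_t(u)>3$, we have $\|d\|\ge2$. Concavity gives $\langle\nabla c_t(u),d\rangle\le0$, so the middle term contributes nonnegatively to $\langle v_t,d\rangle$.

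If $\|u\|\ge40\sqrt Q$, then $\langle\nabla V(u),d\rangle\ge4(\|u\|-10)\ge2\|d\|$. The last term has norm at most $1$, so $\|v_t\|\ge1$.

If $\|u\|<40\sqrt Q$, then $\nu(u_j)=u_j$ and $\nu'(u_j)=1$. Comparing an active cell $j$ with the average over marked cells gives

$$u_j\le\frac{\langle u,e\rangle}{\sqrt Q}+\frac1{10\sqrt Q},\qquad\text{so}\qquad d_j\le\frac{\langle d,e\rangle}{\sqrt Q}+\frac1{10\sqrt Q}.$$

Consequently,

$$\langle v_t,d\rangle\ge\frac{\langle u,d\rangle-10\langle e,d\rangle-1}{10\sqrt Q}=\frac{\|d\|^2-1}{10\sqrt Q}>\frac{\|d\|}{10\sqrt Q}. \qquad∎$$

Put

$$m=\lfloor r^4/1200\rfloor,\qquad U=\lfloor QB/384\rfloor,\qquad N_*=HU(m+1).$$

Our parameter choices give $N_*\le T_0K_0r^2\le T_0^4$.

**Lemma 6.** *Suppose an algorithm makes $N<N_*$ queries for values and gradients of the $F_i$. With probability at least $9/10$, its output satisfies $c_H(u_H)\le0$.*

*Proof.* Count the output as one more query. Say that a query *hits* stage $t$ if $c_t(u_t)>0$, and that every query hits stage $0$. A hit of stage $t\ge1$ implies $\langle u_t,e_t\rangle>\|u_t\|/2$.

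If a query does not hit stage $t$, then $q_t$, $\rho(c_t)$ and their gradients vanish. Its answer depends on the data of stage $t$ through at most one number $\xi_{i,t,j}$, where $j$ is the cell containing $\alpha$. Even this dependence is absent unless the query hits stage $t-1$. Call a query that hits $t-1$ but not $t$ a *read* of stage $t$.

Let $\mathcal E_t$ be the event that stage $t$ is hit after fewer than $U(m+1)$ reads. If no $\mathcal E_t$ occurs, the first hits of consecutive stages occur in order and at least $U(m+1)$ queries apart. Stage $H$ is then never hit. It remains to bound $\Pr(\mathcal E_t)$.

*Reduction to a game.* Condition on the algorithm's randomness and on all other stages. Given the marks, the entries of a cell are independent and identically distributed. They may therefore be dealt in order of first request.

Consider a player who receives the first $m$ entries of every cell. The player may ask, adaptively, whether each of at most $U$ cells is marked. The player then proposes at most $N+1$ unit vectors, and wins if one has inner product greater than $1/2$ with $e_t$.

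The player can simulate the algorithm as though stage $t$ were never hit, answering fewer than $U(m+1)$ reads. When entry $m+1$ of a cell is needed, the player asks about that cell and generates its later entries privately. The player proposes the normalized nonzero blocks $u_t$ of all queries encountered. This strategy wins with probability at least $\Pr(\mathcal E_t)$.

*The game with uninformative entries.* First replace the entries given to the player by fair signs independent of the marks. Call a group *resolved* if its mark has been found, or if at least half of its cells have been asked about.

At most $2U/B\le Q/192$ groups meet the second condition. A question about an unresolved group finds its mark with conditional probability at most $2/B$. By a Chernoff bound, at most $Q/96$ such questions succeed, except with probability $e^{-Q/576}$. Outside this event, at most $Q/64$ groups are resolved.

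Condition on all answers, and fix a proposed unit vector $u$ with group blocks $u^{(l)}$. Resolved groups contribute at most $1/8$ to $\langle u,e_t\rangle$, by Cauchy–Schwarz. In the other groups, the marks are independent, and each is uniform on at least $64$ cells. Their total contribution has mean at most $1/8$. The contribution of group $l$ has absolute value at most $\|u^{(l)}\|/\sqrt Q$.

Hoeffding's inequality now gives $\Pr(\langle u,e_t\rangle>1/2)\le e^{-Q/32}$. The winning probability in this game is thus at most $(N+2)e^{-Q/576}$.

*Change of measure.* The true entries differ in law from fair signs only in $Qm$ positions. The likelihood ratio has second moment $(1+r^{-4})^{Qm}\le e^{Q/1200}$. By Cauchy–Schwarz,

$$\Pr(\mathcal E_t)\le\sqrt{N+2}\;e^{-Q/2400}.$$

Since $H\le T_0$ and $N\le T_0^4$, the sum over $t$ is at most $1/10$ when $C_0$ is large. ∎

**Completing the proof.** Let $\lambda=140L_0\sqrt Q\,\varepsilon/L$, which is $O(Q\varepsilon/L)$. Take $W$ to be the whole space, $w_0=0$, $x_i^0=0$ and $\mathcal X_i=[-R,R]$. Define

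$$f_i(w,\alpha,x)=\frac{L\lambda^2}{14L_0}F_i\Big(\frac w\lambda,\frac\alpha\lambda\Big)-\frac{13L}{28}(\alpha-x)^2 .$$

The first term has an $L/14$-Lipschitz gradient. Assumptions 1 and 2 therefore hold with $\mu=6L/7$, so $\kappa=7/6$. The exact attack is $x=\Pi_{[-R,R]}\alpha$, which reveals nothing about the data. Each query to $f_i$ can be answered with one query to $F_i$.

The rescaled cells have total length $QBr\lambda\le2R$ when $C_1$ is large. The maximized penalty vanishes on $[-R,R]$ and is negative outside it, where the bumps vanish. Hence

$$\Phi(w)=\frac{L\lambda^2}{14L_0}\Phi^\circ(w/\lambda),$$

and gradients are multiplied by $10\sqrt Q\,\varepsilon$.

For good data, Lemma 4 bounds the initial gap by $CQ^2rH\varepsilon^2/L\le\Delta$. The gradient deviation is zero if $r=1$, and is at most $CQr\varepsilon\le\sigma$ otherwise. Thus Assumption 3 holds.

Suppose the algorithm uses $N<N_*$ queries. With probability at least $4/5$, the data are good and the output, divided by $\lambda$, has $c_H\le0$. Since $\varepsilon/\Lambda\le2\lambda/3$, every point within $\varepsilon/\Lambda$ of the output has $c_H\le1$ after the same rescaling. By Lemma 5, all subgradients of $\Phi$ at these points have norm greater than $\varepsilon$.

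Some good instance therefore makes the algorithm fail with probability at least $4/5$, a contradiction. We conclude that

$$N\ge N_*\ge\frac{c\,T_0K_0r^2}{Q^3}\ge\frac{c'\,T_0K_0}{Q^7}\min\Big\{\sqrt n,\ 1+\frac{\sigma^2}{\varepsilon^2},\ K_0^2\Big\}.$$

Since $Q=O(\log T_0)$, this proves Theorem 2. ∎
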